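# THE PRICE OF PESSIMISTIC TILTING: TIGHT LIMITS FOR ROBUST STACKELBERG REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Stackelberg leader can hedge against an entropy-regularized follower by training against a response that is exponentially tilted, with strength $\alpha$, toward harmful actions. We determine how close this comes to the best policy against all $\delta$-optimal followers, in finite Markov games with a common discount factor and with the best $\alpha$ for each game. When the follower does not affect transitions and the leader has $m\ge2$ distinct deterministic policies, the worst-case ratio of the leader's loss to the optimal loss is exactly $[1-(1-\frac1{m-1})^{m-1}]^{-1}$. It equals $1$ for two policies and $4/3$ for three, and it increases to $e/(e-1)$. When the follower affects transitions, the ratio is unbounded for the tilt, for its self-consistent version, and for every symmetric local rule with a fixed number of evaluation rounds. A globally worst-case response restores exactly $e/(e-1)$. Finally, for leader rewards in $[0,1]$ and follower temperature $\lambda$, the tuned tilt has additive regret $O(\min\{1,\delta/\lambda\}/(1-\gamma))$. For $\gamma\ge1/2$, no such local rule improves this order.

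## 1 INTRODUCTION

A leader that commits to a policy must predict how a follower will adapt, and a follower that gives up very little of its own return can cost the leader a great deal. Robust Stackelberg equilibrium protects the leader against every $\delta$-optimal response (Gan et al., 2025), at the cost of an additional global optimization. Anonymous (2026) proposed a differentiable substitute, in which the follower's Boltzmann response is reweighted by $\exp(-\alpha Q_L)$. That work proves that the tilted response is worst-case within a KL ball at each state–action pair, and that training against it costs $O(\alpha)$ nominal return. On a benchmark with two routes, increasing $\alpha$ produces the same qualitative switch as the robust equilibrium.

These guarantees bound what the hedge costs. They leave open **how much protection the resulting leader policy has, and how much a better response model could add**. We compare the policies selected by tilting with the robust optimum. The parameter $\alpha$ may be tuned separately for each game, so our lower bounds hold for all $\alpha$ at once.

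We find two separate obstructions. The first lies in the leader's objective, which records the damage done by the tilted follower but not what that damage costs the follower. When the follower does not affect transitions, this is the only obstruction, and we compute its price exactly for every number of routes. The tilt is exact with two routes, can fail with three, and never loses more than a factor $e/(e-1)$. The second obstruction is locality. Once the follower can steer the state, no finite factor holds, even for iterated or self-consistent tilts. An additive guarantee survives: we prove that the tuned tilt has regret at most linear in $\delta$, which is the best order available to symmetric local rules with a fixed number of rounds. All results assume that the players share a discount factor.

## 2 RELATED WORK

**Robust Stackelberg learning.** Gan et al. (2025) study robust equilibria and the price of robustness in normal-form games. Anonymous (2026) extends the hypergradient method of Kudo et al. (2026) to tilted responses and tests robustness against a budget on the follower's regularized suboptimality. We adopt that budget. Neither Gan et al. nor Anonymous bounds the robust value of a leader trained against a tilt.

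**Entropic risk and parameter sweeps.** The worst expectation over a KL ball is the entropic value-at-risk (Ahmadi-Javid, 2012). It can be optimized by sweeping the parameter of the entropic risk (Hau et al., 2022; Marthe et al., 2025). Those objectives retain the KL penalty. A tilted mean is instead an Esscher premium, and the entropic risk is an average of Esscher premiums (see Goovaerts et al., 2004). Small KL balls are known to yield mean–variance expansions (Lam, 2016; Gotoh et al., 2018).

**One-step tilting.** Controlled decoding also reweights a reference policy by its own action values (Mudgal et al., 2024). Zhou et al. (2025) show that this can be suboptimal for KL-regularized control. Their examples concern the tilted policy itself. Ours concern a second player who optimizes against it, and they cover all symmetric local rules with a fixed number of rounds.

**Relation to the present work.** To our knowledge, the approximation ratio of a sweep over Esscher premiums has not been determined before, even in one-stage problems. The integral behind our $e/(e-1)$ upper bound is the one used in the analysis of first-price auctions (Syrgkanis & Tardos, 2013; Hartline et al., 2014). The finite-$m$ constant also occurs in greedy submodular maximization (Nemhauser et al., 1978), but here it comes from an inequality for unions of planar staircases. Our additive bound uses the total-variance technique (Azar et al., 2013) and Kac's moment argument (see Fitzsimmons & Pitman, 1999).

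## 3 PROBLEM FORMULATION

### 3.1 STACKELBERG MARKOV GAMES

States and actions are finite, the initial state may be random, and policies are stationary. In state $s$ the leader draws $a\sim\pi(\cdot\mid s)$. The follower sees $x=(s,a)$ and draws $b\sim q(\cdot\mid x)$, and the next state has law $P(\cdot\mid x,b)$. Rewards satisfy $r_L\in[0,1]$ and $r_F\in\mathbb R$. Both players discount by $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. For fixed $\pi$, write

$$\langle f\rangle_q=\mathbb E_{\pi,q}\sum_{t\ge0}\gamma^t f(x_t,b_t).$$

The objectives are $J_L(\pi,q)=\langle r_L\rangle_q$ and $J_F^\lambda(\pi,q)=\langle r_F-\lambda\log q\rangle_q$, with $\lambda>0$. The nominal response is $p=p_\pi\propto\exp(Q_F^*/\lambda)$, where $Q_F^*$ is the optimal soft action value. It satisfies the standard identity (Anonymous, 2026, Appendices A.6 and C.3)

$$J_F^\lambda(\pi,p)-J_F^\lambda(\pi,q)=\lambda K_\pi(q),\qquad K_\pi(q):=\big\langle D_{\rm KL}(q(\cdot\mid x)\,\|\,p(\cdot\mid x))\big\rangle_q .$$

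For $\delta>0$, a response is therefore $\delta$-optimal exactly when $K_\pi(q)\le\kappa:=\delta/\lambda$.

### 3.2 ROBUST OBJECTIVE

Let $J^0=\max_\pi J_L(\pi,p_\pi)$ be the nominal Stackelberg value. Define

$$L_\pi(q)=J^0-J_L(\pi,q),\qquad \ell(\pi)=\max_{q:\,K_\pi(q)\le\kappa}L_\pi(q),\qquad \ell^*=\inf_\pi\ell(\pi).$$

The *robust loss* $\ell(\pi)\in[0,H]$ is the amount by which the guaranteed return of $\pi$ falls short of $J^0$. Its optimum $\ell^*$ is the *price of robustness*. We study the ratio $\ell(\pi)/\ell^*$ and the regret $\ell(\pi)-\ell^*$.

### 3.3 PESSIMISTIC RESPONSES

For $\alpha\ge0$, the *tilt* of Anonymous (2026) is

$$q_\pi^\alpha(b\mid x)\propto p(b\mid x)\exp\big(-\alpha Q_L^{\pi,p}(x,b)\big),$$

where $Q_L^{\pi,q}$ is the leader's action value. The *global response* $\bar q_\pi^\alpha$ is the soft-optimal policy for the objective $\alpha L_\pi(q)-K_\pi(q)$. No response with the same or smaller follower suboptimality harms the leader more. A response model $\pi\mapsto q_\pi$ *selects* the maximizers of $J_L(\pi,q_\pi)$.

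## 4 MAIN RESULTS

### 4.1 THE EXACT PRICE OF TILTING

Call a game *leader-controlled* if $P$ does not depend on $b$. This includes one-stage games. Two deterministic leader policies belong to the same *route* if they have the same value $J_L(\pi,q_\pi^\alpha)$ for every $\alpha$. The leader remains free to randomize. For $m\ge2$, put

$$\boxed{R_m=\frac1{1-\left(1-\frac1{m-1}\right)^{m-1}}}$$

Thus $R_2=1$, $R_3=4/3$, $R_4=27/19$, and $R_m\uparrow e/(e-1)$.

**Theorem 4.1** (Exact ratio in leader-controlled games). *Fix $\gamma,\lambda,\delta$.*

*(i) In every leader-controlled game with at most $m$ routes, $m\ge2$, there is an $\alpha$ such that every policy selected by $q^\alpha$ satisfies $\ell(\pi)\le R_m\ell^*$.*

*(ii) For every $m\ge3$ and $R<R_m$, there is a two-state leader-controlled game with $m$ actions per player and at most $m$ routes in which $\ell^*>0$ and, for every $\alpha\ge0$, every policy selected by $q^\alpha$ satisfies $\ell(\pi)>R\,\ell^*$.*

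Appendices A.2–A.4 contain the proof. A sweep over $\alpha$ sees only the lower envelope of the routes' tilted loss curves, whereas robust loss depends on the area under a curve. A route lying just above the envelope is never selected, yet it can be more robust than every route that is.

**Theorem 4.2** (Exact ratio for the global response). *In every game,*

$$\boxed{\inf_{\alpha>0}\ \sup_{\pi\text{ selected by }\bar q^\alpha}\ell(\pi)\ \le\ \inf_{\alpha>0}\Big\{\min_\pi L_\pi(\bar q_\pi^\alpha)+\frac\kappa\alpha\Big\}\ \le\ \frac e{e-1}\,\ell^*}$$

*For every $\gamma,\lambda,\delta$, no smaller multiple of $\ell^*$ bounds the left side in all games.*

See Appendix A.5. The middle expression gives a tuning rule: choose $\alpha$ to maximize the trained pessimistic return minus $\delta/(\lambda\alpha)$. In leader-controlled games $\bar q^\alpha=q^\alpha$, so the rule applies to the original method.

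If the leader instead minimized $L_\pi(\bar q^\alpha_\pi)-K_\pi(\bar q^\alpha_\pi)/\alpha$, the sweep would approach $\ell^*$ itself. This follows by exchanging infima in Lemma A.1, as in Hau et al. (2022). The factor $e/(e-1)$ is therefore precisely the cost of omitting the KL term from the leader's objective.

### 4.2 LIMITS OF LOCAL PESSIMISM

A *$k$-round local rule* constructs responses $q^{(0)}=p,q^{(1)},\dots,q^{(k)}$ and outputs the last. The distribution $q^{(j)}(\cdot\mid x)$ is a function of a table with one row per follower action $b$. That row contains the values at $(x,b)$ of

$$r_L,\quad r_F,\quad p,\quad Q_F^*,\quad Q_L^{\pi,q^{(0)}},\ \dots,\ Q_L^{\pi,q^{(j-1)}}.$$

We require only symmetry: permuting the rows permutes the output in the same way. The functions may otherwise be chosen with full knowledge of the game. The class includes the tilt, tilts whose strength adapts to the table, near-best adversarial responses with uniform tie-breaking, and their $k$-fold iterates.

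**Theorem 4.3** (Lower bound for all local rules). *Fix $\gamma\in(0,1)$, $\lambda,\delta>0$ and $k\ge1$.*

*(i) For every $M>0$ there is a game with two leader actions in which every policy selected by any $k$-round local rule satisfies $\ell(\pi)>M\ell^*>0$.*

*(ii) There is a game with two leader actions in which every such policy satisfies*

$$\boxed{\ell(\pi)-\ell^*\ \ge\ \frac{\gamma^{k+2}}{3(1-\gamma)}\min\Big\{1,\frac{\delta}{\lambda(k+1)\log(2k+2)}\Big\}}$$

The construction, in Appendix A.6, pairs states controlled by the follower with states controlled by chance. Each evaluation round can distinguish only one more pair.

Anonymous (2026) also mentions a *self-consistent* response, which solves $q\propto p\exp(-\alpha Q_L^{\pi,q})$. It fails for the opposite reason. It ignores the follower's cost of later deviations, and so treats a long and expensive attack as easy.

**Proposition 4.4** (Self-consistency gives no finite ratio). *Fix $\gamma\in(0,1)$ and $\lambda,\delta,M>0$. There is a game with two actions per player in which, for every $\alpha\ge0$, the self-consistent response is unique and every policy it selects satisfies $\ell(\pi)>M\ell^*>0$.*

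This is proved in Appendix A.7.

### 4.3 A MATCHING ADDITIVE GUARANTEE

**Theorem 4.5** (Global robustness of the tuned tilt). *In every game there is an $\alpha>0$ such that every policy selected by $q^\alpha$ satisfies*

$$\boxed{\ell(\pi)-\ell^*\ \le\ \frac1{1-\gamma}\min\Big\{1,\frac{19\,\delta}{\lambda}\Big\}}$$

Appendix A.8 gives the proof. A $\delta$-optimal follower can inflict damage of order $H\sqrt\kappa$. The tuned tilt trades this leading term against nominal return correctly, leaving an error of order $H\kappa$.

For $\gamma\ge1/2$ and $k=1$, the bound in Theorem 4.3(ii) is at least $H\min\{1,\kappa\}/72$. **The worst-case regret of the tuned tilt is then $\Theta(H\min\{1,\kappa\})$**, and any fixed number of additional local rounds can change only the constant.

**Scope of the guarantees.** The results concern exact maximizers of the leader's objective. The $\alpha$ in Theorems 4.1(i) and 4.5 depends on the game. The games in Theorem 4.1(ii) and Proposition 4.4 have follower reward gaps that are large relative to $\lambda$. Those in Theorem 4.3 have $r_F\equiv0$ and stochastic transitions, and the number of follower actions grows with $k$ and $M$.

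## 5 EXAMPLES

### 5.1 THE TWO-ROUTE BENCHMARK

As described by Anonymous (2026, Appendix C.1), the response-sensitive benchmark is leader-controlled and has two routes. Consider its infinite-horizon version, with leader rewards rescaled to $[0,1]$ and the regularized budget of Section 3.1. Theorem 4.1(i) shows that, for every $\delta$, some $\alpha$ recovers a robust optimum exactly. The agreement reported on that benchmark thus reflects a property of all leader-controlled games with two routes.

### 5.2 A THIRD ROUTE

The following table is the limiting form of our construction for $m=3$. Each entry is a follower option, written as (leader cost $z$, follower cost $f$). The follower's budget is $1$.

| Route | Follower options | Robust loss |
|---|---|---|
| 1 | $(0,0),\ (1,1)$ | $1$ |
| 2 | $(\frac12,0),\ (1,1)$ | $1$ |
| 3 | $(0,0),\ (\frac12,\frac12),\ (1,\frac32)$ | $\frac34$ |

At low temperature, the tilted follower maximizes $\beta z-f$, where $\beta$ is a rescaling of $\alpha$. Route 3 then costs $0$, $\frac12$ and $1$ on the intervals $\beta<1$, $1<\beta<2$ and $\beta>2$. On each interval it ties with the better of the other two routes. An arbitrarily small perturbation hides it from the entire sweep.

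## 6 CONCLUSION

In leader-controlled games, the tuned tilt approximates the price of robustness within the exact factor $R_m<e/(e-1)$. In general games it has no multiplicative guarantee. For $\gamma\ge1/2$, however, its additive regret has the optimal order among local rules with a fixed number of rounds. Making the response globally worst-case and restoring the KL term to the leader's objective removes the loss, and neither change suffices alone.

**Limitations.** We assume a common discount factor and do not analyze estimation error or the convergence of hypergradient training. We have not optimized the additive constants or determined the optimal dependence on $k$.

## A PROOFS

### A.1 PRELIMINARIES

We use the Gibbs inequality $\mathbb E_qf\le D_{\rm KL}(q\|p)+\log\mathbb E_pe^f$ throughout. Any full-support policy $p$ is the nominal response to every leader policy when $r_F=\lambda\log p$, because the soft state value is then zero. Our constructions may therefore specify $p$ directly.

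Define

$$\psi_\pi(\alpha)=\max_q\{\alpha L_\pi(q)-K_\pi(q)\},\qquad g_\pi(\alpha)=L_\pi(\bar q_\pi^\alpha).$$

By regularized dynamic programming (Geist et al., 2019), the maximum is attained by the policy $\bar q^\alpha_\pi(b\mid x)$ proportional to the summand in

$$W(x)=\log\sum_bp(b\mid x)\exp\big(-\alpha r_L(x,b)+\gamma\,\mathbb E[W(x')\mid x,b]\big).\tag{1}$$

The right side is a contraction in $W$. Hence $\bar q_\pi^\alpha$ is continuous in $(\pi,\alpha)$, and $\bar q_\pi^0=p$.

**Lemma A.1** (Standard duality). *The function $g_\pi$ is continuous, nonnegative and nondecreasing. Moreover,*

$$\psi_\pi(\alpha)=\int_0^\alpha g_\pi(\beta)\,d\beta,\qquad \ell(\pi)=\inf_{\alpha>0}\frac{\psi_\pi(\alpha)+\kappa}{\alpha}.\tag{2}$$

*Proof.* The function $\psi_\pi$ is convex, vanishes at $0$, and has the continuous subgradient $g_\pi$. Also $g_\pi(0)=L_\pi(p)\ge0$. This proves everything except the formula for $\ell$.

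Every feasible $q$ satisfies $\alpha L_\pi(q)\le\psi_\pi(\alpha)+\kappa$, which gives one inequality. If $K_\pi(\bar q^\alpha_\pi)=\kappa$ for some $\alpha$, that response attains equality. Otherwise continuity makes every $\bar q_\pi^\alpha$ feasible. Then $\ell(\pi)\ge g_\pi(\alpha)\ge\psi_\pi(\alpha)/\alpha$ for all $\alpha>0$, and we let $\alpha\to\infty$. ■

### A.2 AN INEQUALITY FOR STAIRCASES

**Lemma A.2.** *Let $h_1,\dots,h_n:[0,1]\to[0,1]$ be nonincreasing, with $\int_0^1h_i\le u$ for each $i$. Then*

$$\int_0^1\max_ih_i\ \le\ u+(1-1/n)^n.$$

*Proof.* The cases $n=1$, $u=0$ and $u\ge1$ are immediate, so assume $n\ge2$ and $0<u<1$. By uniform approximation from below, we may take each $h_i$ to be a step function. Replacing it by its maximum with a suitable constant, we may also assume $\int h_i=u$. The left side is the area of the union of the regions under the graphs. We simplify these regions one at a time without decreasing that area.

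*Reduction to two steps.* Almost everywhere, $h_i(t)=\Pr(T>t)$ for a finitely supported $T\in[0,1]$ with mean $u$. The laws on this support with mean $u$ form a polytope whose vertices have at most two atoms. The area of the union is convex in the law of $T$, so we may pass to a vertex. The region becomes

$$([0,a]\times[0,1])\cup([0,b]\times[0,c]),\qquad 0\le a\le b\le1,\quad(1-c)a+cb=u,$$

for real numbers $a,b,c$ with $c\in(0,1)$. A single atom corresponds to $a=b$.

*Reduction to rectangles and one hook.* Fix $c$, and let $w(y)$ be the width of the union of the other regions at height $y$. The total area is

$$\int_0^c\max\{b,w(y)\}\,dy+\int_c^1\max\{a,w(y)\}\,dy,$$

which is convex in $(a,b)$. We may therefore move to an endpoint of the feasible segment, where $a=b$, $a=0$ or $b=1$. The first two cases give rectangles of area $u$. The third gives a *hook*, with $a+c-ac=u$ and hence $a,c\le u$.

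The rectangles $[0,u]\times[0,1]$ and $[0,1]\times[0,u]$ together cover every hook. Any two hooks can be replaced by these rectangles, so at most one hook remains.

*Area of the rectangles.* Let their widths be $u\le w_1\le\dots\le w_j\le1$. Their heights are $u/w_i$, and their union has area

$$u+u\sum_{i<j}(1-w_i/w_{i+1}).$$

If there is no hook, then $j=n$ and the $n-1$ ratios have product $w_1/w_n\ge u$.

*Area added by a hook.* Otherwise $j=n-1$. Put $X=w_j\in[a,1]$ and $Y=u/w_1\in[c,1]$. Every rectangle has both sides at least $u$, so the hook adds area $a(1-Y)+c(1-X)$. Consider

$$\Delta(X,Y)=u(1-XY)-a(1-Y)-c(1-X).$$

This function is affine in each variable. Its values at the corners of $[a,1]\times[c,1]$ are

$$0,\qquad(u-a)(1-c),\qquad(u-c)(1-a),\qquad ac(1-u),$$

all nonnegative. The hook therefore adds at most $u(1-XY)$. The product of $XY$ and the $n-2$ ratios $w_i/w_{i+1}$ is $u$.

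*Conclusion.* In both cases the area is at most $u+u\sum_{i=1}^{n-1}(1-y_i)$, for positive numbers $y_i$ with product at least $u$. Write $u=t^{n-1}$. By the AM–GM inequality, the area is at most $u+(n-1)t^{n-1}(1-t)$. The second term is largest at $t=1-1/n$, where it equals $(1-1/n)^n$. ■

### A.3 PROOF OF THEOREM 4.1(i)

In a leader-controlled game, continuation values do not depend on $b$. Thus $p\propto e^{r_F/\lambda}$ is independent of $\pi$, and (1) gives $\bar q^\alpha=q^\alpha\propto p\,e^{-\alpha r_L}$. The occupancy $d_\pi(x)=\sum_t\gamma^t\Pr(x_t=x)$ is independent of the follower, so

$$\psi_\pi(\alpha)=\alpha J^0+\sum_xd_\pi(x)\log\mathbb E_{b\sim p(\cdot\mid x)}e^{-\alpha r_L(x,b)}.\tag{3}$$

By (2), policies on route $i$ share the same $g_i$, $\psi_i$ and robust loss $\ell_i$. In a finite discounted MDP, every occupancy is a convex combination of occupancies of deterministic stationary policies (Altman, 1999, Chapter 3). Hence $\psi_\pi=\sum_iw_i\psi_i$ for a probability vector $w$. It follows that $g_\pi=\sum_iw_ig_i$ and, by (2), that $\ell(\pi)\ge\sum_iw_i\ell_i$. In particular some route, denoted $*$, attains $\ell^*$.

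By (3), the distinct functions $g_i$ are real analytic. Outside a countable set of $\alpha$, a unique route $i(\alpha)$ therefore minimizes $g_i(\alpha)$. At such an $\alpha$, every selected policy has $\psi_\pi=\psi_{i(\alpha)}$ and loss $\ell_{i(\alpha)}$. Let $I$ be the set of routes obtained in this way, and let $c=\min_{i\in I}\ell_i$. It suffices to show that $c\le R_m\ell^*$.

We may assume $c>\ell^*$. Then $*\notin I$, so $|I|\le n:=m-1$. For $i\in I$, put $h_i=(1-g_i/c)_+$. This function is nonincreasing and takes values in $[0,1]$. On the initial interval where it is positive, (2) and $\ell_i\ge c$ give

$$\int_0^\alpha h_i=\alpha-\frac{\psi_i(\alpha)}c\le\frac\kappa c .$$

The integral is constant beyond that interval, so the bound $\kappa/c$ holds for all $\alpha$.

Fix $\alpha>0$. Apply Lemma A.2 to the functions $t\mapsto h_i(\alpha t)$ with $u=\kappa/(c\alpha)$, adding zero functions if $|I|<n$. Since $g_*\ge\min_{i\in I}g_i\ge c(1-\max_{i\in I}h_i)$ almost everywhere,

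$$\frac{\psi_*(\alpha)+\kappa}{\alpha}\ \ge\ c\big(1-u-(1-1/n)^n\big)+cu=\frac c{R_m}.$$

Taking the infimum over $\alpha$ gives $\ell^*\ge c/R_m$. ■

### A.4 PROOF OF THEOREM 4.1(ii)

**The game.** Let $n=m-1$ and $r=1-1/n$. Fix $\varepsilon\in(0,1)$, and let $N$ be large. For $1\le i\le n$, put

$$\beta_i=r^{-(i-1)},\qquad c_i=1-1/\beta_i,\qquad\text{and set }c_{n+1}=1.$$

Both states are absorbing. One has constant rewards. The other, the decision state, has initial probability $\eta=\kappa/(NH)$. There the leader receives $1-z/2$, where the cost $z$ is determined as follows.

- Under action $i\le n$, a *decoy*, one follower action has nominal probability $e^{-N}$ and cost $1$. All others have cost $c_i$.
- Under action $n+1$, the *target*, follower action $j\in\{1,\dots,n+1\}$ has cost $z_j=c_j+\varepsilon$ and nominal probability proportional to $e^{-Nf_j}$, where

$$f_1=0,\qquad f_{j+1}=f_j+(1-\varepsilon)\beta_j(c_{j+1}-c_j).$$

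The follower's budget allows an average KL divergence of $N$ at the decision state. In units of $\eta H/2$, we have $L_\pi(q)=\mathbb E_{\pi,q}z-\mu_N$, where $\mu_N$ is the smallest nominal mean cost. Decoy 1 shows that $0\le\mu_N\le e^{-N}$.

**The target is never selected.** Write $\alpha=2N\beta$, so that the tilt is proportional to $p\,e^{N\beta z}$. Every action's tilted mean cost is nondecreasing in $\beta$. Set $t_0=0$ and $t_i=(1-\varepsilon/2)\beta_i$.

At $\beta=t_i$, the odds of cost $1$ under decoy $i$ are $e^{-N\varepsilon/2}/(1-e^{-N})$. Its mean cost is therefore at most $c_i+o(1)$ throughout $[0,t_i]$, as $N\to\infty$.

For the target, the tilted weights are $e^{N\phi_j(\beta)}$ with $\phi_j(\beta)=\beta z_j-f_j$, and

$$\phi_{j+1}(\beta)-\phi_j(\beta)=(c_{j+1}-c_j)\big(\beta-(1-\varepsilon)\beta_j\big).\tag{4}$$

At $\beta=t_i$ this is positive for all $j\le i$, so actions $j\le i$ have vanishing probability. The target's mean cost is thus at least $c_{i+1}+\varepsilon-o(1)$ throughout $[t_i,\infty)$. This also holds for $i=0$, because all its costs are at least $\varepsilon$.

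Only finitely many limits are involved. For large $N$, decoy $i$ is strictly better than the target on $[t_{i-1},t_i]$, and every decoy is strictly better on $[t_n,\infty)$. Every selected policy therefore uses only decoys.

**Robust losses.** Against any mixture of decoys, the follower can force cost $1$ with divergence exactly $N$. Every selected policy has loss $1-\mu_N$.

Against the target, take $\beta=(1-\varepsilon)\beta_n$. By (4), $\phi_n(\beta)=\max_j\phi_j(\beta)$. Since $\sum_je^{-Nf_j}\ge1$, the Gibbs inequality shows that every feasible $q$ satisfies

$$N\beta\,\mathbb E_qz\le N+N\phi_n(\beta)+\log m .$$

For $j<n$ we have $\beta_j(c_{j+1}-c_j)=1/n$, so $f_n=(1-\varepsilon)r$. Consequently

$$\ell^*\le c_n+\varepsilon+\frac{1-(1-\varepsilon)r}{(1-\varepsilon)\beta_n}+o(1).$$

As $N\to\infty$ and then $\varepsilon\to0$, the right side tends to

$$1-r^{n-1}+(1-r)r^{n-1}=1-r^n=1/R_m .$$

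Finally, $\ell^*>0$ by part (i), because all selected policies have positive loss. ■

### A.5 PROOF OF THEOREM 4.2

By Lemma A.1, $\ell(\pi)\le g_\pi(\alpha)+\kappa/\alpha$. This proves the first inequality.

Let $c$ be the middle expression, and assume $c>0$. Every policy satisfies $g_\pi(\beta)\ge(c-\kappa/\beta)_+$ for all $\beta>0$. Fix $\alpha>0$ and put $y=c\alpha/\kappa$. If $y\le1$, then $(\psi_\pi(\alpha)+\kappa)/\alpha\ge\kappa/\alpha\ge c$. If $y>1$, then

$$\frac{\psi_\pi(\alpha)+\kappa}{\alpha}\ge\frac1\alpha\Big(\kappa+\int_{\kappa/c}^\alpha\big(c-\tfrac\kappa\beta\big)d\beta\Big)=c\Big(1-\frac{\log y}y\Big)\ge c\Big(1-\frac1e\Big).$$

By (2), $\ell^*\ge(1-1/e)c$. The games of Appendix A.4 have $\bar q^\alpha=q^\alpha$, so letting $m\to\infty$ shows that the constant is optimal. ■

### A.6 PROOF OF THEOREM 4.3

**The game.** The follower has $B\ge2$ actions and $r_F\equiv0$. Thus $Q_F^*$ is constant and $p$ is uniform. There are two absorbing states: a safe state $S_0$ and a trap $T_0$. For $1\le j\le k+1$, we add two states.

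- At $T_j$, follower action $1$ leads to $T_{j-1}$, and all other actions lead to $S_{j-1}$.
- At $S_j$, chance leads to $T_{j-1}$ with probability $1/B$ and to $S_{j-1}$ otherwise.

Put

$$\eta=\min\Big\{1,\frac{\kappa}{(k+1)\log B}\Big\},\qquad U=\eta\gamma^{k+2}H.$$

Play begins at a start state with probability $\eta$, and at $S_0$ otherwise. At the start state, the leader chooses whether to move to $T_{k+1}$ or to $S_{k+1}$. Its actions have no effect elsewhere. The leader's reward is $0$ in the trap and $1$ elsewhere, except that choosing $S_{k+1}$ yields $1-\varepsilon U/\eta$. Here $\varepsilon>0$ is small enough to keep this reward nonnegative.

**Every local rule selects $T_{k+1}$.** We claim that whenever $j>i$, the response $q^{(i)}$ is uniform at $T_j$, and $T_j$ and $S_j$ have equal leader values under $q^{(i)}$. Uniformity implies equality of the values, since the two states then have the same reward and transition law.

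The claim holds for $i=0$. For $i\ge1$ and $j>i$, every earlier index $i'$ satisfies $i'<j-1$. By induction, $T_{j-1}$ and $S_{j-1}$ have equal values under each $q^{(i')}$. All rows of the table at $T_j$ are therefore identical, and symmetry forces $q^{(i)}$ to be uniform there.

Thus $T_{k+1}$ and $S_{k+1}$ have equal values under $q^{(k)}$. The fee makes $T_{k+1}$ the unique selected choice. The two choices also have the same $K_\pi(q^{(k)})$, since $q^{(k)}$ is uniform at the start state and at level $k+1$. Adding a KL term to the leader's objective would therefore not change the selection.

**Robust losses.** After either choice, nominal play reaches the trap with probability $1/B$, at time $k+2$. Hence $J^0=H-U/B$.

After $T_{k+1}$, the follower can force the trap with $K\le\eta(k+1)\log B\le\kappa$. The selected policies thus have loss $U(1-1/B)$.

After $S_{k+1}$, reaching the trap requires at least one of at most $k+1$ chance moves to enter a $T$-state. Under any response, this has probability at most $(k+1)/B$. Hence $\ell^*\le U(k/B+\varepsilon)$. Every mixture of the two choices has loss at least $U\min\{\varepsilon,1-1/B\}$, so $\ell^*>0$.

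For (i), take $B$ large and $\varepsilon$ small. For (ii), take $B=2k+2$ and $\varepsilon\le1/6$. The regret is then at least $U(1/2-\varepsilon)\ge U/3$. ■

### A.7 PROOF OF PROPOSITION 4.4

**The game.** Fix an integer $T\ge2$ and $\varepsilon\in(0,1)$, and let $N$ be large. Play begins at a start state with probability $\eta=\kappa/(2N\gamma^T)$, and at an absorbing state otherwise. At the start state the leader chooses one of two paths, each with gates at times $1,\dots,T$. At a gate, the follower either passes or quits to the absorbing state. Passing the last gate also leads to that state.

- On the *open* path, both follower actions pass the first $T-1$ gates. The last gate has nominal passing probability $e^{-2N}$.
- On the *guarded* path, gate $t$ has nominal passing probability $\exp(-N\gamma^{T-t})$.

The leader's reward is $0$ when a last gate is passed, $1-\varepsilon\gamma^T$ when it chooses the guarded path, and $1$ otherwise. Measure the shortfall of its return from $H$ in units of $\eta\gamma^T$. A path then costs the probability of passing all its gates, plus $\varepsilon$ if it is guarded. Backward induction determines the self-consistent response uniquely.

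**The open path is always selected.** Write $\alpha=N\beta$. For $\beta\le3/2$, the open path costs at most $e^{-N/2}/(1-e^{-2N})<\varepsilon$.

For $\beta\ge3/2$, let $w_{t+1}$ be the probability of passing all guarded gates after gate $t$, with $w_{T+1}=1$. The odds of passing gate $t$ are at least

$$\exp\big(N\gamma^{T-t}(\beta w_{t+1}-1)\big).$$

Backward induction gives $w_t\to1$ as $N\to\infty$, uniformly over $\beta\ge3/2$. For large $N$ the guarded path then costs more than $1$, while the open path costs at most $1$.

**Robust losses.** The best nominal cost is $e^{-2N}$. Forcing passage on the open path requires $K=2N\eta\gamma^T=\kappa$, so its robust loss is $1-e^{-2N}$.

Now suppose that a feasible response passes all guarded gates with probability $w$. The binary KL divergence satisfies $D_{\rm KL}(y\|y_0)\ge y\log(1/y_0)-\log2$. Each gate is reached and passed with probability at least $w$, so

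$$2N\eta\gamma^T=\kappa\ge\eta T\,(N\gamma^Tw-\log2).$$

Hence $\ell^*\le\varepsilon+2/T+o(1)$. Every mixture of the paths has loss at least $\varepsilon-e^{-2N}>0$. Taking $T$ large, $\varepsilon$ small and then $N$ large proves the claim. ■

### A.8 PROOF OF THEOREM 4.5

Fix a leader policy $\pi$, and define

$$A(x,b)=\frac{\mathbb E_{p}Q_L^{\pi,p}(x,\cdot)-Q_L^{\pi,p}(x,b)}H,\qquad v(x)=\operatorname{Var}_{p}A(x,\cdot).$$

At each $x$, the function $A(x,\cdot)$ has nominal mean zero and span at most $1$. Put

$$\mu=L_\pi(p)/H,\qquad s(q)=\sqrt{\langle v\rangle_q},\qquad\sigma=s(p),\qquad u=\sqrt{2\kappa}.$$

The performance difference identity (Kakade & Langford, 2002) reads $L_\pi(q)/H=\mu+\langle A\rangle_q$.

**Lemma A.3** (Stability of total variance). *For every response $q$, with $K=K_\pi(q)$,*

$$s(q)\le\sigma+\sqrt K,\qquad s(q)^2\ge\sigma^2-2\sigma\sqrt K .$$

*Proof.* Stop the trajectory at an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$. By the chain rule, the stopped trajectory laws under $q$ and $p$ have KL divergence $K$. The variable $Z=\sum_{t\le\tau}v(x_t)$ satisfies $\mathbb E_qZ=s(q)^2$.

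Under $p$, start from any $x$ and let $G=H^{-1}\sum_{t\le\tau}(r_L(x_t,b_t)-\frac12)$. On $\{\tau\ge t\}$, revealing $b_t$ changes the conditional mean of $G$ by $-A(x_t,b_t)$. Orthogonality of martingale increments gives

$$\mathbb E_p[Z\mid x_0=x]\le\mathbb E_p[G^2\mid x_0=x]\le\frac{\mathbb E(\tau+1)^2}{4H^2}=\frac{1+\gamma}4\le1.$$

Let $Z_t$ be the part of $Z$ accumulated from time $t$ onward. Telescoping gives $Z^j\le j\sum_{t\le\tau}v(x_t)Z_t^{j-1}$. By the Markov property, for any initial law,

$$\mathbb E_pZ^j\le j\,\mathbb E_pZ\,\max_x\mathbb E_p[Z^{j-1}\mid x_0=x].$$

Induction yields $\mathbb E_pZ^j\le j!\,\sigma^2$ for all $j\ge1$. It follows that

$$\log\mathbb E_pe^{yZ}\le\frac{y\sigma^2}{1-y}\quad(0<y<1),\qquad\log\mathbb E_pe^{-yZ}\le-y\sigma^2+y^2\sigma^2\quad(y>0).$$

The Gibbs inequality now gives $s(q)^2\le K/y+\sigma^2/(1-y)$ and $s(q)^2\ge\sigma^2-y\sigma^2-K/y$. Optimizing each bound over $y$ proves the lemma. ■

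**Lemma A.4** (The tilt at small strength). *If $\theta=\alpha H\le1/2$, then*

$$(1-\theta)^3\theta\sigma^2\le\langle A\rangle_{q^\alpha}\le\frac{\theta\sigma^2}{(1-\theta)^3},\qquad K_\pi(q^\alpha)\le\frac{\theta^2\sigma^2}{2(1-\theta)^3}.$$

*Proof.* At a fixed $x$, let $p_t\propto p\,e^{tA}$, so that $q^\alpha=p_\theta$. Write $V_t=\operatorname{Var}_{p_t}A$. Differentiating the log-partition function gives

$$\mathbb E_{p_\theta}A=\int_0^\theta V_t\,dt,\quad D_{\rm KL}(p_\theta\|p)=\int_0^\theta tV_t\,dt,\quad\log\mathbb E_pe^{\theta A}=\int_0^\theta(\theta-t)V_t\,dt.\tag{5}$$

The ratio $p_t/p$ lies in $[e^{-t},e^t]$. Since variance is the least mean squared distance to a constant,

$$(1-\theta)v\le V_t\le\frac v{1-\theta}\qquad(0\le t\le\theta<1).\tag{6}$$

Put $s=s(q^\alpha)$ and sum over the discounted occupancy of $q^\alpha$. For $\theta\le1/2$,

$$(1-\theta)\theta s^2\le\langle A\rangle_{q^\alpha}\le\frac{\theta s^2}{1-\theta},\qquad K_\pi(q^\alpha)\le\frac{\theta^2s^2}{2(1-\theta)}\le\theta^2s^2.$$

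Lemma A.3 gives $s\le\sigma+\theta s$ and $(s+\theta\sigma)^2\ge\sigma^2$. Thus $(1-\theta)\sigma\le s\le\sigma/(1-\theta)$, and substitution finishes the proof. ■

**Lemma A.5** (Uniform expansion of the robust loss). *For every $\kappa>0$,*

$$\mu+u\sigma-10\kappa\ \le\ \ell(\pi)/H\ \le\ \mu+u\sigma+\tfrac52\kappa .$$

*Proof.* Let $q$ be feasible. The Gibbs inequality at each $x$, together with (5) and (6), gives

$$\langle A\rangle_q\le\inf_{0<\theta<1}\Big\{\frac\kappa\theta+\frac{\theta\,s(q)^2}{2(1-\theta)}\Big\}=\kappa+u\,s(q).$$

By Lemma A.3, this is at most $u\sigma+(1+\sqrt2)\kappa$.

For the lower bound, use the tilt with $\theta=u/(\sigma+2u)\le1/2$. Then $\theta\sigma=u(1-2\theta)$. Since $(1-2\theta)^2\le(1-\theta)^4\le(1-\theta)^3$, Lemma A.4 gives $K_\pi(q^\alpha)\le u^2/2=\kappa$. It also gives

$$\langle A\rangle_{q^\alpha}\ge(1-\theta)^3(1-2\theta)u\sigma\ge(1-5\theta)u\sigma\ge u\sigma-5u^2 .\qquad■$$

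**Choice of $\alpha$.** Take a policy $\pi_*$ with $\ell(\pi_*)\le\ell^*+H\kappa/2$, and let $\mu_*,\sigma_*$ be its parameters. Set

$$\theta=\frac u{2\sigma_*+6u}\le\frac16,\qquad\alpha=\frac\theta H,\qquad w=1-3\theta.$$

Then $\frac12\le w\le(1-\theta)^3$, and

$$\frac\theta w=\frac u{2\sigma_*+3u},\qquad\frac1{\theta w}=\frac1\theta+\frac3w\le\frac{2\sigma_*}u+12.$$

Let $\pi$ be any policy selected by $q^\alpha$, with parameters $\mu,\sigma$. Its tilted loss is at most that of $\pi_*$, so Lemma A.4 gives

$$\mu+\theta w\sigma^2\le\mu_*+\frac{\theta\sigma_*^2}w\le\mu_*+\frac{u\sigma_*}2.$$

Using $u\sigma\le\theta w\sigma^2+u^2/(4\theta w)$, we obtain

$$\mu+u\sigma\le\mu_*+u\sigma_*+3u^2=\mu_*+u\sigma_*+6\kappa.$$

Applying Lemma A.5 to both policies yields

$$\ell(\pi)\le\ell(\pi_*)+\big(10+6+\tfrac52\big)H\kappa\le\ell^*+19H\kappa.$$

The bound $\ell(\pi)-\ell^*\le H$ always holds, which completes the proof of Theorem 4.5. ■
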